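\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\rate}{\mathcal{E}_n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sech}{sech}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Sharp Threshold for Global Convergence of Expectation Maximization on a Mixture of Two Linear Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when expectation maximization (EM), run without sample splitting, estimates the coefficients of a symmetric mixture of two linear regressions from almost every initial guess. Let $\nu$ be the number of observations per dimension and $\eta$ the signal-to-noise ratio. For large $\nu$ there is a sharp threshold at $\eta^2=2\cI\nu/\log\nu$, where $\cI$ is an explicit constant. Below it, EM converges from almost every initial guess, and its limit attains the minimax rate with no logarithmic loss. Above it, in high dimension, an open set of initial guesses remains nearly orthogonal to the target forever.

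We also show that, at every signal-to-noise ratio, EM attains the minimax rate from a cone whose minimal cosine tends to zero as $\nu$ grows. Finally, we bound the number of iterations needed from a random start.
\end{abstract}

\noindent\textbf{Index terms ---} Mixture models; expectation-maximization algorithm; spurious local maxima; phase transitions; minimax estimation.

\section{Introduction}

A mixture of linear regressions describes a population whose unobserved subgroups respond differently to the same covariates. In the symmetric two-component model, the data are $n$ independent copies of $(X,Y)$, where
\begin{equation}\label{eq:model}
Y=R\ip{\theta^*}{X}+\varepsilon .
\end{equation}
Here $X\sim N(0,I_d)$, $\varepsilon\sim N(0,\sigma^2)$ and the uniform sign $R$ are independent, and $\sigma>0$ is known. The goal is to estimate $\theta^*$ up to sign. We write $\eta=\|\theta^*\|/\sigma$ for the signal-to-noise ratio (SNR). The likelihood is not concave, and it is usually maximized by the EM algorithm \cite{DLR}.

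Balakrishnan, Wainwright and Yu \cite{BWY} proved convergence of EM from a small ball around $\theta^*$ at high SNR. Klusowski, Yang and Brinda \cite{KYB} enlarged the ball to a cone. Their main theorem assumes $\eta\ge40$, an initial norm of at least $20\sigma$, and an initial cosine with $\theta^*$ above $0.85$. It uses a fresh batch of data in each of $T$ iterations, and its statistical error is of order $\sigma\sqrt{(1+\eta^2)dT\log(T/\delta)/n}$ with probability $1-\delta$.

Kwon, Qian, Caramanis, Chen and Davis \cite{KQCCD} showed that population EM needs no cone, and they gave finite-sample guarantees with sample splitting. The closest result without splitting is that of Kwon, Ho and Caramanis \cite{KHC}. They obtain the minimax rates of \cite{CYC}, up to logarithmic factors in $n$ and $\eta$, from an initial cosine of $0.95$; at very low SNR they need no condition on the angle. Outside that regime, their guarantee for random starts assumes bounded SNR and begins with a modified iteration, called Easy-EM. Luo and Hashemi \cite{LH} also use an Easy-EM phase, in the noiseless model with unknown weights.

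These results leave open when the ordinary algorithm, run on a single data set, inherits the global convergence of population EM. We answer this question and strengthen the theorem of \cite{KYB} as follows. Put $\nu=n/(d+2)$.
\begin{enumerate}[(a)]
\item If $\eta^2\le(1-o(1))\,2\cI\nu/\log\nu$, then no cone is needed. EM converges from almost every initial guess and attains the minimax rate without logarithmic factors.
\item If $\eta^2\ge(1+o(1))\,2\cI\nu/\log\nu$ and $d\ge\nu^4$, then EM fails from an open set of initial guesses. So the constant in (a) is exact.
\item On both sides of the threshold, an initial cosine of order $(1+\eta^{-2})\sqrt{d/n}$ suffices for the same rate. In particular, the logarithmic dependence on $\eta$ in the error bound of \cite{KHC} can be removed, as conjectured there.
\end{enumerate}

Several ingredients come from earlier work. The use of Stein's lemma is from \cite{KYB}, and tracking the angle in place of the distance is from \cite{KQCCD}. Deviation bounds that shrink with the norm of the iterate appear in \cite{DHKWJY,WZ,KHC}. Our lower bound combines a second moment estimate with concentration of measure, a device due to Frieze \cite{Frieze}. Subag \cite{Subag} used second moments to count critical points of spherical spin glasses.

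Section~\ref{sec:op} introduces the EM operators. Section~\ref{sec:phase} explains the threshold through phase retrieval, and Section~\ref{sec:init} reduces initialization to a question about fixed points. The main results are stated in Section~\ref{sec:main} and proved in Sections~\ref{sec:pop}--\ref{sec:threshold}. Section~\ref{sec:disc} discusses their limits, and the appendix contains the supporting lemmas.

\section{The Empirical and Population EM Operator}\label{sec:op}

The letters $c,C$ denote positive constants that may change from line to line. They are universal unless stated otherwise. Define
\[
w=\sqrt{1+\eta^2},\qquad \kappa=\eta^2/w^2 .
\]
Outside Section~\ref{sec:main} we rescale so that $\sigma=1$. Neither the likelihood nor EM depends on the signs of the responses. We may therefore replace $Y$ by $W=RY$ and rename $R\varepsilon$ as $\varepsilon$, so that $W=\ip{\theta^*}{X}+\varepsilon$. Write $\theta^*=\eta e$ with $\|e\|=1$, and set
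\[
Z=\ip eX,\qquad V=W/w\sim N(0,1),\qquad T=VX .
\]
Let $\En$ denote the sample average and let $\Sigma_n=\En[XX^\top]$. The average log-likelihood, up to a constant, and the EM operator are
\[
L_n(\theta)=\En\big[\log\cosh(W\ip\theta X)-\tfrac12\ip\theta X^2\big],\qquad
M_n(\theta)=\Sigma_n^{-1}\En\big[\tanh(W\ip\theta X)WX\big].
\]
The iterates $\theta^{t+1}=M_n(\theta^t)$ use all $n$ observations at every step. The derivative of $M_n$ is $\Sigma_n^{-1}J_n$, where
\[
J_n(\theta)=\En\big[W^2\sech^2(W\ip\theta X)XX^\top\big].
\]
Replacing $\En$ by $\E$ gives the population versions $M$ and $J$. Both $M_n$ and $M$ are odd.

For $\theta\neq0$ we write
\[
r=\|\theta\|,\qquad u=\theta/r,\qquad k=wr,\qquad \rho=\ip ue=\cos\alpha ,
\]
and a subscript $t$ refers to $\theta^t$. The following lemma is proved in Section~\ref{sec:pop}.

\begin{lemma}\label{lmm:pop}
We have $M(\theta)=A\theta^*+B\theta$ for scalars $A$ and $B>0$ depending on $\theta$. There is a universal $c_0\in(0,1/2)$ such that the following hold.
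\begin{enumerate}[(i)]
\item If $\rho>0$, the angle between $M(\theta)$ and $e$ is at most $\arctan\big(\tan\alpha/(1+\kappa)\big)$.
\item $cw\min\{1,k\}\le\|M(\theta)\|\le w\min\{1,Ck\}$. If $r\le c_0\eta$, then $\|M(\theta)\|\ge(1+\kappa/2)r$.
\item If $\eta\le1$ and $r\le2w$, then $\|M(\theta)\|\le r(1+C\eta^2-cr^2)$.
\item If $\eta>0$, $\rho\ge0$ and $r\le2w$, then
\[
\Big|\log\frac{\|M(\theta)\|}{\eta}\Big|\le\big(1-c\min\{1,r,\eta\}^2\big)\Big|\log\frac r\eta\Big|+C\kappa\alpha .
\]
\item If $|\rho|\le c_0$, then $B\ge cw^2/\max\{1,k\}$, $\|M(\theta)\|=Br(1+O(\kappa|\rho|))$, and
\[
\big\|B^{-1}J(\theta)-(I_d-\mu_1uu^\top+\mu_2ee^\top)\big\|\le C\kappa|\rho|
\]
for some $0\le\mu_1\le\min\{1,9k^2\}$ and $\kappa\le\mu_2\le2\kappa$.
\end{enumerate}
\end{lemma}

\section{Relationship to Phase Retrieval}\label{sec:phase}

Put $h=w^{-2}$, $\vartheta=\theta/w$ and $g=\ip\vartheta X$. In these units the log-likelihood is
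\begin{equation}\label{eq:f}
f(\vartheta)=hL_n(w\vartheta)=\En\big[h\log\cosh(Vg/h)-g^2/2\big],
\end{equation}
and
\[
\nabla f(\vartheta)=\En[\psi(V,g)X],\qquad \psi(V,g)=V\tanh(Vg/h)-g .
\]
As $h\to0$, $-f$ becomes the amplitude loss $\frac12\En(|V|-|g|)^2$ of real phase retrieval, up to a constant, and EM becomes alternating minimization. The noise thus smooths the amplitude loss at scale $h$.

Certain amplitude losses with a fixed amount of smoothing have no spurious local minima when $n\ge Cd$ \cite{CHLW}. Without smoothing, Waldspurger \cite{Wald} observed stagnation points of alternating projections in the complex case. Wang, D\'iaz and Jiang \cite{WDJ} use second moment estimates to show that a nonsmooth empirical risk can have spurious minima although its population version has none. Expected numbers of local minima in the proportional regime are studied by the Kac--Rice method in \cite{MBB,MS}. Our question is exactly how much smoothing the likelihood \eqref{eq:f} needs.

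The answer involves the function
\begin{equation}\label{eq:Psi}
\Psi(\lambda)=\int_0^\infty\!\!\int_0^\infty\big(1-\exp(-\lambda z^4\sech^2y)\big)\frac{\exp(-z^2/2)}{z}\,dz\,dy,
\qquad \cI=\max_{\lambda\ge0}\{\Psi(\lambda)-\lambda\}.
\end{equation}
It is strictly concave, with $\Psi'(0)=2$ and $\Psi'(\infty)=0$. The maximum is therefore attained at the unique $\lambda_*>0$ with $\Psi'(\lambda_*)=1$. The inequality $1-\exp(-x)\ge x-x^2/2$ gives $\Psi(\lambda)\ge2\lambda-16\lambda^2$, so $\cI\ge1/64$.

The following heuristic guides the proofs. At high SNR, the nonzero population fixed points orthogonal to $e$ form a sphere of radius close to
\[
b=2/\pi
\]
in the variable $\vartheta$. There the EM operator expands the direction $e$ by a factor close to $2$. Only about $nh$ observations, those with $|g|\lesssim h$, produce this expansion, and it falls below $1$ with probability about $\exp(-\cI nh)$. The sphere has about $h^{-d}$ cells of diameter $h$, and a fraction of about $h^{d/2}$ of them contain an approximate critical point. Traps should therefore appear when $\cI nh<\frac d2\log(1/h)$.

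\section{Initialization}\label{sec:init}

Call a fixed point $\theta$ of $M_n$ \emph{stable} if $J_n(\theta)\preceq\Sigma_n$. The next lemma, proved in the appendix, shows that stable fixed points decide the fate of almost every initial guess. It also gives a way to certify failure.

\begin{lemma}\label{lmm:init}
Suppose that $\Sigma_n$ is invertible and all $W_i\ne0$, as holds almost surely when $n\ge d$.
\begin{enumerate}[(i)]
\item For Lebesgue-almost every $\theta^0$, the iterates converge to a stable fixed point.
\item If the value of $L_n$ at the center of a ball exceeds its maximum on the boundary, then there is a nonempty open set of initial guesses whose iterates all lie in that ball.
\end{enumerate}
\end{lemma}

It was shown in \cite[Lemma 2]{KYB} that one population step can increase the distance to $\theta^*$. That effect is temporary \cite{KQCCD}. The failure in (ii) is permanent, and in our application it is caused by the finite sample.

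\section{Main Theorem}\label{sec:main}

For $\delta\in(0,1/2]$, define
\[
s=\sqrt{\frac{d+\log(1/\delta)}{n}},\qquad \rate=\sigma\min\Big\{\sqrt s,\ \frac{s}{\sqrt\kappa}\Big\}.
\]
For fixed $\delta$, the rate $\rate$ is of order $\sigma\sqrt{d/n}$ at high SNR, $\sigma\eta^{-1}\sqrt{d/n}$ at moderate SNR, and $\sigma(d/n)^{1/4}$ at low SNR. These are the minimax rates of \cite{CYC}. Recall that $\nu=n/(d+2)$.

\begin{theorem}\label{thm:threshold}
For every $\zeta\in(0,1)$ there are $\nu_0,c_\zeta>0$ such that the following hold when $\nu\ge\nu_0$.
\begin{enumerate}[(a)]
\item Suppose that
\[
\eta^2\le(1-\zeta)\frac{2\cI\nu}{\log\nu}
\]
and $\exp(-n/\nu_0)\le\delta\le1/2$. With probability at least $1-\delta-\nu^{-c_\zeta d}$, the EM iterates converge for almost every $\theta^0\in\R^d$, and their limit satisfies
\[
\min_\pm\|\theta^\infty\pm\theta^*\|\le C\rate .
\]
\item Suppose that
\[
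\eta^2\ge(1+\zeta)\frac{2\cI\nu}{\log\nu}
\]
and $d\ge\nu^4$. With probability at least $1-\exp(-d/\nu^3)$, there is a nonempty open set of initial guesses for which, at every $t\ge0$,
\[
|\cos\alpha_t|\le\frac{\log\nu}{\nu}\qquad\text{and}\qquad\min_\pm\|\theta^t\pm\theta^*\|\ge\|\theta^*\|.
\]
\end{enumerate}
\end{theorem}

The second theorem gives iteration counts. Its first part is the direct extension of the cone theorem of \cite{KYB}.

\begin{theorem}\label{thm:cone}
There are universal constants $c,C_0,C$ such that the following hold when $s\le c$.
\begin{enumerate}[(a)]
\item With probability at least $1-\delta$, simultaneously for all $\theta^0$ with $\|\theta^0\|\ge\sigma\sqrt s$ and $\cos\alpha_0\ge C_0s/\kappa$,
\[
\|\theta^t-\theta^*\|\le C\rate\qquad\text{for all }t\ge C\kappa^{-1}\log(w/s).
\]
\item If $\kappa\le C_0s$, then with probability at least $1-\delta$ the same error bound holds for all $\theta^0$ and all $t\ge C/s$.
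\item Suppose that $sw\log^4(n/\delta)\le c\kappa$. Let $\theta^0$ be uniform on the sphere of radius $\sigma\sqrt s$ and independent of the data. With probability at least $1-3\delta$,
\[
\min_\pm\|\theta^t\pm\theta^*\|\le C\rate\qquad\text{for all }t\ge C\kappa^{-1}\log(n/\delta).
\]
\end{enumerate}
\end{theorem}

The initial guess in Theorem~\ref{thm:cone}(a) may depend on the data. Part (c) needs no Easy-EM phase, and it allows the SNR to grow to within a polylogarithmic factor in $n/\delta$ of the threshold.

\section{Proof of Lemma~\ref{lmm:pop}}\label{sec:pop}

Let $G=\ip uX$ and $P=VG$. The standard normal variables $V$ and $G$ have correlation $a=\sqrt\kappa\rho$. As in \cite{KYB}, Stein's lemma gives $M(\theta)=A\theta^*+B\theta$ with
\[
A=\E F_1(kP),\qquad F_1(x)=\tanh x+x\sech^2x,\qquad B=w^2\E[V^2\sech^2(kP)].
\]
We also have
\begin{equation}\label{eq:radial}
\ip u{M(\theta)}=w\E[P\tanh(kP)],\qquad \E P^2=1+2a^2,\qquad \Pb(|P|\ge1/16)\ge1/2 .
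\end{equation}

\emph{(i)} Given $V$, the variable $kP$ is normal with mean $m=kaV^2\ge0$. Hence $\E[kP\sech^2(kP)\mid V]\ge0$. The convolution of $\sech^2$ with a centered normal density is even and decreasing on $[0,\infty)$. Integrating it over $[0,m]$ gives
\[
\E[\tanh(kP)\mid V]\ge m\,\E[\sech^2(kP)\mid V].
\]
Thus $A\ge kaB/w^2$, and $\ip e{M(\theta)}=A\eta+Br\rho\ge(1+\kappa)Br\rho$. The component of $M(\theta)$ orthogonal to $e$ has length $Br\sin\alpha$, which proves (i).

\emph{(ii)} The lower bound follows from \eqref{eq:radial}. The upper bound follows from $|\tanh x|\le\min\{1,|x|\}$ and H\"older's inequality. Now let $r\le c_0\eta$ with $c_0$ small. Since $x\tanh x\ge x^2-x^4/3$, we have $\|M(\theta)\|\ge rw^2(1-Ck^2)$. This is at least $(1+\eta^2/2)r$ if $\eta\le1$. It is at least $3r/2$ if $\eta>1$ and $Ck^2\le1/4$. In the remaining case $\|M(\theta)\|\ge cw\ge cr/c_0\ge3r/2$.

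\emph{(iii)} Write $G=aV+\sqrt{1-a^2}\,G''$ with $G''$ independent of $V$. For any odd, bounded, Lipschitz function $F$ we have $\E F(k\sqrt{1-a^2}\,VG'')=0$. Therefore
\begin{equation}\label{eq:odd}
|\E F(kP)|\le C_F\min\{1,k|a|\}\le C_F\min\{1,r\eta\}.
\end{equation}
In particular $|A|\eta\le Cr\eta^2$. Here $k\le4$, so \eqref{eq:radial} and the bound $x-\tanh x\ge c\min\{1,x\}^3$ for $x\geq0$ give $\ip u{M(\theta)}\le w\{(1+2\eta^2)k-ck^3\}$. Now use $\|M(\theta)\|\le\ip u{M(\theta)}+|A|\eta$.

\emph{(iv)} Let $N(r)=\ip e{M(re)}$. In the original model $\E[R\mid X,Y]=\tanh(Y\ip{\theta^*}X)$, so $M(\theta^*)=\theta^*$ and $N(\eta)=\eta$. For $x\ge0$ we have $\tanh x-x\sech^2x\ge c\min\{1,x\}^3$. By \eqref{eq:radial}, this gives $N(r)-rN'(r)\ge cw\min\{1,k\}^3$. Hence
\[
0\le rN'(r)/N(r)\le1-c\min\{1,r\}^2 .
\]
Integrating with respect to $\log r$ proves (iv) when $\alpha=0$.

For general $\alpha$, Gaussian integration by parts gives $\partial_a\E[P\tanh(kP)]=\E F_2(kP)$, where $F_2(x)=F_1(x)+xF_1'(x)$ is odd, bounded and Lipschitz. The component of $M(\theta)$ orthogonal to $u$ has length $|A|\eta\sin\alpha$. Two applications of \eqref{eq:odd} now yield
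\[
\big|\|M(\theta)\|-N(r)\big|\le C\eta(1-\rho+\sin\alpha)\min\{1,r\eta\}\le C\kappa\alpha\,w\min\{1,k\}.
\]
The last step uses $\kappa\ge1/2$ if $\eta\ge1$, and $k\le4$ otherwise. Both $\|M(\theta)\|$ and $N(r)$ are at least $cw\min\{1,k\}$, so their logarithms differ by at most $C\kappa\alpha$.

\emph{(v)} Let $\E_a$ denote expectation when the correlation is $a$. Let $[\,\cdot\,]_a$ denote the corresponding normalized average with weight $V^2\sech^2(kVG)$. Integrating first over $G$ shows that
\[
\frac{c}{\max\{1,k\}}\le\E_0[V^2\sech^2(kP)]\le\E_0\big[V^2\sech^2(kP)\exp((V^2+G^2)/4)\big]\le\frac{C}{\max\{1,k\}} .
\]
For small $|a|$, the density of $(V,G)$ relative to the case $a=0$ is $1+aVG+O(a^2)\exp((V^2+G^2)/8)$. The weight is even in $G$. This proves the bound on $B$, and it shows that
\[
[V^2]_a=[V^2]_0+O(a^2),\qquad [G^2]_a=[G^2]_0+O(a^2),\qquad [VG]_a=O(|a|).
\]
Since $\E_0F_1(kP)=0$, the same expansion gives $|A|\le C|a|\min\{1,k\}$. Thus $|A|\eta\le C\kappa|\rho|Br$, which proves the claim about $\|M(\theta)\|$.

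Put $V'=(V-aG)/\sqrt{1-a^2}$ and $z=\E[V'X]=\sqrt\kappa\,(e+O(|\rho|))$. Gaussian regression gives
\[
\E[XX^\top\mid V,G]=I_d+(G^2-1)uu^\top+(V'^2-1)zz^\top+GV'(uz^\top+zu^\top).
\]
Applying $[\,\cdot\,]_a$ proves the formula for $J$, with $\mu_1=1-[G^2]_0$ and $\mu_2=\kappa([V^2]_0-1)$.

The weight decreases in $|G|$, and $1-x^2\le\sech^2x\le1$. Hence $1-9k^2\le[G^2]_0\le1$. For $v>0$, the function $\E\sech^2(kvG)$ is decreasing, while $v\,\E\sech^2(kvG)$ is increasing. Chebyshev's association inequality then gives
\[
2=\E|V|^3/\E|V|\le[V^2]_0\le\E V^4/\E V^2=3 .
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:cone}}\label{sec:cone}

We work on the event $\Omega_\delta$ of Lemma~\ref{lmm:event}, which has probability at least $1-\delta$. By Lemmas~\ref{lmm:pop}(ii) and \ref{lmm:dev}, $\|M_n(\theta)\|\le2w$ for all $\theta$, and
\begin{equation}\label{eq:rel}
\|M_n(\theta)-M(\theta)\|\le Cs\|M(\theta)\|\qquad\text{whenever }k\ge\sqrt s .
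\end{equation}

\emph{Part (a).} The hypothesis forces $\kappa\ge C_0s$, and we take $C_0$ large. We first control the norm, without using the angle. If $\sqrt s\le r_t\le c_0\eta$, then $r_{t+1}\ge(1+\kappa/4)r_t$ by Lemma~\ref{lmm:pop}(ii) and \eqref{eq:rel}. If $r_t\ge c_0\eta$, the same bounds give $r_{t+1}\ge c_1\eta\ge\sqrt s$ for a universal $c_1$. So $r_t\ge\sqrt s$ for all $t$, and $c_1\eta\le r_t\le2w$ after $C\kappa^{-1}\log(w/s)$ steps.

By Lemma~\ref{lmm:pop}(i) and \eqref{eq:rel},
\[
\alpha_{t+1}\le\alpha_t-\tfrac14\kappa\sin\alpha_t\cos\alpha_t+Cs .
\]
Initially $\pi/2-\alpha_0\ge C_0s/\kappa$. Hence $\pi/2-\alpha_t$ grows by a factor $1+c\kappa$ per step until $\alpha_t\le\pi/4$. From then on, $\alpha_{t+1}\le(1-c\kappa)\alpha_t+Cs\le\pi/4$. It follows that $\alpha_t\le Cs/\kappa$ after $C\kappa^{-1}\log(1/s)$ steps.

Once both bounds hold, Lemma~\ref{lmm:pop}(iv) shows that $x_t=|\log(r_t/\eta)|\le C\log(1/s)$ satisfies $x_{t+1}\le(1-c\kappa)x_t+Cs$. After another $C\kappa^{-1}\log(1/s)$ steps we have $x_t\le Cs/\kappa$, and so
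\[
\|\theta^t-\theta^*\|\le C\eta s/\kappa=Cw\,s/\sqrt\kappa .
\]
This proves (a) when $\eta$ is at most the constant $\eta_1$ of Lemma~\ref{lmm:local}. For larger $\eta$, that lemma applies because $s$ is small. It reduces the error to $Cs$ in $C\log w$ further steps.

\emph{Part (b).} We prove this for $\kappa\le C_1s$ with any fixed $C_1$, allowing the constants to depend on $C_1$. We have $\eta^2\le Cs$ and $r_1\le2w$. If $r_t\le\sqrt s$, then $r_{t+1}\le C\sqrt s$ by Lemmas~\ref{lmm:pop}(ii) and \ref{lmm:dev}. If $\sqrt s\le r_t\le2w$, then $r_{t+1}\le r_t(1+Cs-cr_t^2)$ by Lemma~\ref{lmm:pop}(iii) and \eqref{eq:rel}. Thus $r_t^{-2}$ increases by a constant at each step for which $r_t$ exceeds a large multiple of $\sqrt s$. It follows that $r_t\le C\sqrt s$ for all $t\ge C/s$. Finally, $\eta+\sqrt s\le C\rate$.

\emph{Part (c).} We use an invariant cone of tangent vectors, as in hyperbolic dynamics. The case $d=1$ follows from (a), so let $d\ge2$. Intersect $\Omega_\delta$ with the event $\max_iV_i^2\le C\log(n/\delta)$, which has probability at least $1-\delta$.

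As in (a), $\sqrt s\le r_t\le2w$ for all $t$. If $\eta\le1$, then $r_0\le\eta$ and $r_{t+1}\le r_t(1+C\eta^2-cr_t^2)$, so $r_t\le C\eta$. For every $\eta$, we therefore have $\mu_1\le C\kappa$ in Lemma~\ref{lmm:pop}(v) along the trajectory.

Fix a small constant $c_2$, and consider an iterate with $|\rho|\le c_2$. Let $\bar u$ be the normalized projection of $u$ onto $e^\perp$. Lemmas~\ref{lmm:pop}(v) and \ref{lmm:dev}(iii), together with \eqref{eq:rel}, give
\[
\big\|B^{-1}\Sigma_n^{-1}J_n(\theta)-(I_d-\mu_1\bar u\bar u^\top+\mu_2ee^\top)\big\|\le\frac\kappa{20},\qquad \|M_n(\theta)\|\le\Big(1+\frac\kappa{20}\Big)Br .
\]
Decompose a vector as $z=z_ee+z_\perp$, and suppose that $\|z_\perp\|\le z_e$. Then $z'=\Sigma_n^{-1}J_n(\theta)z$ satisfies
\begin{equation}\label{eq:conefield}
\|z'_\perp\|\le B(1+0.1\kappa)z_e\le B(1+0.9\kappa)z_e\le z'_e,\qquad
\frac{z'_e}{\|M_n(\theta)\|}\ge\Big(1+\frac\kappa2\Big)\frac{z_e}{r}.
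\end{equation}

Write $\theta^0=\sqrt s\,(xe+\sqrt{1-x^2}\,\bar u_0)$ and condition on $\bar u_0$. Let $S_t$ be the set of $x$ for which $|\rho_j|\le c_2$ for all $j\le t$. Apply \eqref{eq:conefield} repeatedly to $z^j=d\theta^j/dx$. On $S_t$ we obtain
\[
\frac{d\rho_t}{dx}=\frac{z_e^t-\rho_t\ip{u_t}{z^t}}{r_t}\ge\frac12\Big(1+\frac\kappa2\Big)^t .
\]
If $S_{t-1}$ is an interval, so is $S_t$, because $\rho_t$ can cross the levels $\pm c_2$ only upwards on $S_{t-1}$. By induction, $S_t$ is an interval of length at most $(1+\kappa/2)^{-t}$.

The density of $x$ on $[-c_2,c_2]$ is at most $C\sqrt d$. So, with probability at least $1-\delta$, some $t\le C\kappa^{-1}\log(d/\delta)$ has $|\rho_t|>c_2\ge C_0s/\kappa$. Apply (a) to $\pm\theta^t$, and note that $w/s\le n$. \qed

\section{Proof of Theorem~\ref{thm:threshold}}\label{sec:threshold}

\subsection{Below the threshold}

By Lemma~\ref{lmm:init}(i), it suffices to show that every stable fixed point is within $C\rate$ of $\pm\theta^*$. Note that $s^2\le2/\nu_0$. By the proof of Theorem~\ref{thm:cone}(b), we may assume $\kappa\ge C_1s$ for a large universal $C_1$.

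\emph{Step 1: Locating the stable fixed points.} Work on $\Omega_\delta$. If $k<\sqrt s$, including the case $\theta=0$, then Lemma~\ref{lmm:dev}(ii) and $\sech^2x\ge1-x^2$ give
\[
e^\top J_n(\theta)e\ge w^2(1-Cs)\ge(1+\kappa)(1-Cs)>e^\top\Sigma_ne .
\]
Such a point is not stable. A fixed point with $k\ge\sqrt s$ has $r>c_0\eta\ge\sqrt s$, by Lemma~\ref{lmm:pop}(ii) and \eqref{eq:rel}. If it also has $|\rho|\ge C_0s/\kappa$, then it is within $C\rate$ of $\pm\theta^*$ by Theorem~\ref{thm:cone}(a). It remains to exclude stable fixed points with
\begin{equation}\label{eq:equator}
r>c_0\eta,\qquad|\rho|<C_0s/\kappa .
\end{equation}

At such a point, Lemma~\ref{lmm:pop}(v) and \eqref{eq:rel} give $B=1+O(s)$. Let $v$ be the unit vector along $e-\rho u$. Then
\[
v^\top J_n(\theta)v\ge(1-Cs)(1+\kappa/2)-Csw^2 .
\]
For any fixed $w_0$, this exceeds $v^\top\Sigma_nv$ when $w\le w_0$ and $\nu_0$ is large enough in terms of $w_0$.

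We may therefore assume that $w$ exceeds a large constant depending on $\zeta$. In the rest of this subsection, $o(1)$ refers to $w\to\infty$, uniformly in $n$ and $d$. For large $\nu_0$, the hypothesis gives
\begin{equation}\label{eq:below}
\cI nh\ge(1+\zeta)(d+2)\tfrac12\log\nu\ge(1+\zeta)(d+2)\log w .
\end{equation}
Apply the classification above on $\Omega_{\delta'}$ as well, where $\delta'=\exp(-nh)$. The corresponding value $s'$ has $h\le s'^2\le2h$. A fixed point within $Cs'$ of $\pm\theta^*$ is covered by Theorem~\ref{thm:cone}(a) on $\Omega_\delta$. So we need only exclude \eqref{eq:equator} with $s'$ in place of $s$.

For such a point, $\rho=o(1)$ and $k\to\infty$. By \eqref{eq:radial} and \eqref{eq:rel}, $r/w=(\E|Z|)^2+o(1)=b+o(1)$. Hence $\vartheta=\theta/w$ belongs to a deterministic subset $\Theta$ of the unit ball on which $\|\vartheta\|=b+o(1)$ and $\ip\vartheta e=o(1)$. This set is empty if $d=1$, so let $d\ge2$.

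\emph{Step 2: Passing to a net.} Choose an $h^{1+\zeta/8}$-net $\Theta_0\subset\Theta$ with at most $(3h^{-1-\zeta/8})^d$ points. Put $\Lambda=\log(1/h)$. Suppose that $\vartheta\in\Theta$ corresponds to a stable fixed point, and let $\vartheta'$ be its nearest net point. Write $U=\ip\vartheta T/h$ and $U'=\ip{\vartheta'}T/h$. We claim that, on $\Omega_{\delta'}$,
\begin{equation}\label{eq:netpoint}
\|\nabla f(\vartheta')\|\le Ch\Lambda^3,\qquad
\En\big[\min\{V^2Z^2,\Lambda\}\sech^2U'\big]\le(1+o(1))h .
\end{equation}

For some unit vector $v$ we have $|U-U'|\le h^{\zeta/8}|\ip vT|$. Let $S_1=\{i:|\ip v{T_i}|>h^{-\zeta/16}\}$. By \eqref{eq:subset}, any subset of $S_1$ of size $j\le2nh$ satisfies $jh^{-\zeta/16}\le Cnh\Lambda$. This rules out $j=\lfloor2nh\rfloor$, and so $|S_1|\le Cnh^{1+\zeta/16}\Lambda$. Let $S_2=\{i:|U_i|\le\Lambda\}$. By \eqref{eq:vc} and \eqref{eq:slab}, $|S_2|\le Cnh\Lambda^2$.

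Outside $S_1\cup S_2$ we have $|\tanh U_i-\tanh U_i'|\le Ch$. By \eqref{eq:subset}, the indices in $S_1\cup S_2$ contribute at most $Ch\Lambda^3$ to $\|\En[(\tanh U-\tanh U')T]\|$. Since $\nabla f(\vartheta)=0$, the first claim follows.

Outside $S_1$ we have $\sech^2U_i'\le\exp(2h^{\zeta/16})\sech^2U_i$. Stability gives $\En[V^2Z^2\sech^2U]\le(1+o(1))h$. Since $\Lambda|S_1|=o(nh)$, the second claim follows.

\emph{Step 3: The probability at one net point.} Fix $\vartheta'\in\Theta_0$ and put $g=\ip{\vartheta'}X$. Given $(V,Z)$, the variable $g$ is normal with mean $o(1)Z$ and variance $b^2+o(1)$. Also $V=\sqrt\kappa Z+\sqrt h\,\varepsilon\to Z$. Substitute $g=hy/|V|$ and apply Fatou's lemma. Along any sequence of such points,
\begin{align}
&\liminf\ h^{-1}\E\big[1-\exp(-\lambda\min\{V^2Z^2,\Lambda\}\sech^2U')\big]\notag\\
&\qquad\ge\frac1{b\sqrt{2\pi}}\,\E\Big[\frac1{|Z|}\int_\R\big(1-\exp(-\lambda Z^4\sech^2y)\big)dy\Big]=\Psi(\lambda).\label{eq:fatou}
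\end{align}
Chernoff's bound with $\lambda=\lambda_*$ shows that the second event in \eqref{eq:netpoint} has probability at most $\exp\{-(\cI-o(1))nh\}$.

That event depends only on $(V_i,Z_i,g_i)_{i\le n}$. Given these variables, the projection of $\nabla f(\vartheta')$ onto $\{e,\vartheta'\}^\perp$ is a centered isotropic Gaussian vector with coordinate variance $\En[\psi^2]/n$. We have $|\psi|\ge1$ when $|V|\le1$ and $|g|\ge2$. Thus $\En[\psi^2]\ge c$ except with probability $\exp(-cn)$. When this bound holds and $d>2$, the first event in \eqref{eq:netpoint} has conditional probability at most
\[
\big(Ch\Lambda^3\sqrt{n/(d-2)}\big)^{d-2}=w^{-(d-2)}\exp(o(nh)).
\]
Here we used $nh\ge cd\Lambda$. The right side is also a valid bound when $d=2$.

By a union bound, the probability that some net point satisfies \eqref{eq:netpoint} is at most
\[
\exp\big\{(2+\zeta/4)d\log w-(d-2)\log w-(\cI-o(1))nh\big\}+|\Theta_0|\exp(-cn).
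\]
By \eqref{eq:below}, the sum of this quantity and $\delta'$ is at most $\exp(-c\zeta nh)\le\nu^{-c_\zeta d}$. This proves (a). \qed

\subsection{Above the threshold}

In this subsection, constants may depend on $\zeta$, and $o(1)$ refers to $\nu\to\infty$, uniformly in the admissible $d$ and $\eta$. The hypothesis gives
\begin{equation}\label{eq:above}
\cI nh\le\frac{(d+2)\log\nu}{2(1+\zeta)} .
\end{equation}
We look for a ball satisfying Lemma~\ref{lmm:init}(ii), centered in $e^\perp$. For each candidate direction, we change the measure so that the observations responsible for instability become scarcer.

\emph{Step 1: The change of measure.} Fix $\lambda>\lambda_*$ close enough to $\lambda_*$ that
\begin{equation}\label{eq:lambda}
\Psi'(\lambda)<1,\qquad\Psi(\lambda)-\lambda\Psi'(\lambda)<(1+\zeta/2)\cI .
\end{equation}
For a unit vector $u\perp e$, let $G=\ip uX$, which is independent of $(V,Z)$. We distinguish two cases:
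\[
\begin{array}{lll}
\text{Case I, }\nu h\ge(\log\nu)^{1/2}:&H=h,&\omega=1-\exp\{-\lambda V^2Z^2\sech^2(bVG/h)\};\\[3pt]
\text{Case II, }\nu h<(\log\nu)^{1/2}:&H=(\log\nu)^{3/4}/\nu,&\omega=\mathbf 1\{|G|\le H\}.
\end{array}
\]
In both cases $h\le H$, and $m=\nu H$ satisfies $m\to\infty$ and $m\le C\log\nu$. Set
\[
\ell=m^{7/8}/\nu,\qquad\tau=m^{3/4}/\sqrt\nu .
\]
Thus $\tau/\sqrt\nu=o(\ell)$, $\ell=o(H)$ and $\sqrt H=o(\tau)$.

Let $\bar\omega=\E[\omega\mid V,Z]$ and $\chi=1-\omega+\bar\omega$. Then $\chi$ is even in $G$, $0\le\chi\le2$, and $\E[\chi\mid V,Z]=1$. Moreover,
\begin{equation}\label{eq:thin}
\bar\omega\le\int_\R\omega\,dG\le CH(1+|V|Z^2).
\end{equation}
Let $\Pb_u$ be the law of the sample with density $\prod_i\chi_i$ relative to $\Pb$. Under $\Pb_u$ the observations are still i.i.d. The projections $X_i^\perp$ onto $\{e,u\}^\perp$ are still standard normal and independent of $(V_i,Z_i,G_i)_{i\le n}$.

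By \eqref{eq:thin}, $\E[\chi G\psi(V,\beta G)]=b-\beta+O(H)$ uniformly for $\beta\in[1/2,1]$. By continuity we can fix $\beta=b+O(H)$ that makes this expectation zero. From now on, $\psi$ stands for $\psi(V,\beta G)$. It is odd in $G$, so $\E[\chi Z\psi]=0$ too.

Put $\psi_0=|V|\operatorname{sign}(G)-bG$, so that $\E\psi_0^2=1-b^2$. Integration over $G$ gives $\E(\psi-\psi_0)^2\le CH$. With \eqref{eq:thin}, this yields
\begin{equation}\label{eq:psi0}
\E(\chi\psi-\psi_0)^2\le CH,\qquad\E[\chi\psi^2]=1-b^2+O(\sqrt H).
\end{equation}

\emph{Step 2: Three events that produce a trap.} Taylor's formula gives
\begin{equation}\label{eq:taylor}
f(\beta u+\Delta)-f(\beta u)=\ip{\nabla f(\beta u)}\Delta-\tfrac12\Delta^\top\Sigma_n\Delta+\En D(\ip\Delta X),
\end{equation}
where
\[
D(x)=x^2\int_0^1(1-t)K(\beta G+tx)\,dt,\qquad K(g)=h^{-1}V^2\sech^2(Vg/h).
\]
The remainder $D$ is convex in $x$, and $0\le D(x)\le2|Vx|$. Define $c_*>0$ by
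\[
1-8c_*=\max_{j\in\{1,3\}}\int_0^\infty\!\!\int_0^\infty z^j\sech^2y\,\exp(-z^2/2-\lambda z^4\sech^2y)\,dz\,dy .
\]
The integral is less than $1$ for $j=1$, and it equals $\Psi'(\lambda)<1$ for $j=3$.

Let $\cA_1(u)$ be the event that
\[
|\En\psi Z|+|\En\psi G|\le\frac1\nu,\quad
|\En\psi^2-(1-b^2)|\le C\sqrt H,\quad
\sum_i\log\chi_i\le\Big(\frac12-\frac\zeta{10}\Big)d\log\nu ,
\]
with $C$ large. Let
\begin{align*}
\cA_2(u)&=\Big\{\big\|\textstyle\sum_i\psi_iX_i^\perp\big\|^2\le\tau^2d\sum_i\psi_i^2\Big\},\\
\cA_3(u)&=\Big\{\textstyle\sup_{\|\Delta\|\le\ell}\En D(\ip\Delta X)\le(1-4c_*)\ell^2/2\Big\}.
\end{align*}
On $\cA_1\cap\cA_2$ we have $\|\nabla f(\beta u)\|\le1/\nu+\tau/\sqrt\nu=o(\ell)$. Suppose that all three events hold for some $u$, and that $\Sigma_n\succeq(1-c_*)I_d$. Then \eqref{eq:taylor} gives
\begin{equation}\label{eq:Gamma}
\Gamma:=\max_{u\perp e,\ \|u\|=1}\ \min_{\|\Delta\|=\ell}\{f(\beta u)-f(\beta u+\Delta)\}\ge c_*\ell^2 .
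\end{equation}

\emph{Step 3: The first moment.} We first show that $\Pb_u(\cA_1)=1-o(1)$. The first two conditions follow from \eqref{eq:psi0} and Chebyshev's inequality, since $n/\nu^2\to\infty$.

For the third, let $\Phi(x)=x\log x-x+1$. This function decreases on $[0,1]$ and is at most $(x-1)^2$. Hence
\[
\E[\chi\log\chi]=\E\Phi(\chi)\le\E\Phi(1-\omega)+\E\bar\omega^2 .
\]
In Case I, the substitution used in \eqref{eq:fatou} and dominated convergence show that the right side is $h\{\Psi(\lambda)-\lambda\Psi'(\lambda)+o(1)\}$. In Case II it is $O(H)$, and $nH=o(d\log\nu)$. By \eqref{eq:above} and \eqref{eq:lambda}, the mean of $\sum_i\log\chi_i$ under $\Pb_u$ is at most $(1/2-\zeta/8+o(1))d\log\nu$ in both cases. Its variance is at most $CnH\le Cd\log\nu$, because $x\log^2x\le(x-1)^2$. Chebyshev's inequality gives the third condition.

Next we show that $\Pb_u(\cA_3)=1-o(1)$. Fix $\Delta$ with $\|\Delta\|=(1+c_*)\ell$. Write $x=\ip\Delta X=\Delta_eZ+\Delta_uG+\Delta_\perp\xi$, where $\xi$ is standard normal and independent of $(V,Z,G)$. Let $\varphi$ be the standard normal density. Changing variables from $G$ to $y$ through $\beta G+tx=hy/|V|$ gives
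\[
\E[\chi x^2K(\beta G+tx)]=\frac1{\beta+t\Delta_u}\,\E\Big[|V|\int_\R\chi\,x^2\,\varphi(G)\sech^2y\,dy\Big].
\]
For fixed $y,Z,\varepsilon,\xi$ with $Z\ne0$, we have $V\to Z$ and $G\to0$. In Case I, $b|V|G/h\to y$ because $\ell=o(h)$, so $\chi\to\exp(-\lambda Z^4\sech^2y)$. In Case II, $G/H\to0$, so $\chi\to0$. After division by $\ell^2$, the integrand is bounded by $C(|Z|+|\varepsilon|)(1+Z^2+\xi^2)\sech^2y$.

We apply dominated convergence. In Case I, the limiting coefficients of $\Delta_e^2$ and $\Delta_\perp^2$ are the integrals defining $c_*$, with $j=3$ and $j=1$ respectively. All other coefficients tend to zero, as do all coefficients in Case II. Uniformly in $\Delta$, therefore,
\[
\E[\chi D(x)]\le(1-8c_*)\|\Delta\|^2/2+o(\ell^2)\le(1-5c_*)\ell^2/2 .
\]
Since $\int K(\beta G+tx)\,dG\le4|V|$, we also have
\[
\E\big[D(x)\exp\{(V^2+Z^2+G^2+\xi^2)/8\}\big]\le C\ell^2 .
\]
Combine this with $D(x)\le2|Vx|$ and $\exp(y)\le1+y+y^2\exp(y)$ for $y\ge0$. For all $t$ below a small constant,
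\[
\log\E[\chi\exp(tD(x)/\ell)]\le t\,\E[\chi D(x)]/\ell+Ct^2\ell .
\]
By Chernoff's bound, the inequality in $\cA_3$ fails at this $\Delta$ with probability at most $\exp(-cn\ell)$.

The ball of radius $\ell$ lies in the convex hull of $\exp(Cd)$ points of norm $(1+c_*)\ell$. The map $\Delta\mapsto\En D(\ip\Delta X)$ is convex, and $n\ell/d\to\infty$. A union bound gives $\Pb_u(\cA_3)=1-o(1)$.

Let $\Xi_j$ denote a standard normal vector in $\R^j$. Given $(V_i,Z_i,G_i)_{i\le n}$, the event $\cA_1$ is determined, and $\cA_2$ has probability
\[
p=\Pb(\|\Xi_{d-2}\|^2\le\tau^2d)\ge(c\tau)^d\ge\nu^{-d/2}.
\]
Both $\cA_2$ and $\cA_3$ are closed, convex and symmetric in the Gaussian matrix $(X_i^\perp)_{i\le n}$. For the symmetry of $\cA_3$, reverse the component of $\Delta$ in $\{e,u\}^\perp$. Royen's Gaussian correlation inequality \cite{Royen} states that, under a centered Gaussian measure, the intersection of two such sets has probability at least the product of their probabilities. Thus
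\[
\Pb_u(\cA_1\cap\cA_2\cap\cA_3)\ge p\,\Pb_u(\cA_1\cap\cA_3)\ge p/2 .
\]
Let $du$ be the uniform probability measure on the unit sphere of $e^\perp$, and define
\[
\mathcal N=\int\prod_i\chi_i(u)\ \mathbf 1_{\cA_1(u)\cap\cA_2(u)\cap\cA_3(u)}\,du .
\]
We have shown that $\E\mathcal N\ge p/2$.

\emph{Step 4: The second moment.} Take two directions $u,u'$, and use primes for quantities attached to $u'$. Put $q=\ip u{u'}$ and $\gamma=\sqrt{1-q^2}$. The density of $q$ is at most $C\sqrt d\,\gamma^{d-4}$. We will prove that
\begin{equation}\label{eq:pair}
\gamma^{d-3}F(q)\le C\nu p^2,\qquad F(q):=\E\Big[\prod_i\chi_i\chi_i'\ \mathbf 1_{\cA_1\cap\cA_2\cap\cA_1'\cap\cA_2'}\Big].
\end{equation}
Since $\int_{-1}^1\gamma^{-1}dq=\pi$, this implies $\E\mathcal N^2\le C\nu\sqrt d\,p^2$.

First suppose that $\gamma\le\log^3\nu/\nu$. The last condition in $\cA_1'$ gives $F(q)\le\nu^{(1/2-\zeta/10)d}p$. Therefore
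\[
\gamma^{d-3}F(q)/p^2\le\nu^{\{-1+o(1)+(1/2-\zeta/10)+1/2\}d}\le1 .
\]
This is the estimate that determines the constant in the threshold.

Now suppose that $\gamma>\log^3\nu/\nu$. Expand $\omega-\bar\omega$ in Hermite polynomials of $G$, conditionally on $(V,Z)$. It is even and centered, so
\[
\E[\chi\chi']-1=\sum_{j\ge1}a_jq^{2j},\qquad a_j\ge0 .
\]
The joint density of $(G,G')$ is at most $1/\gamma$. By \eqref{eq:thin}, the series is at most $\E[\omega\omega']\le CH^2/\gamma$. For $|q|\le1/2$, it is also at most $4q^2$ times its value at $q=1/2$. Hence
\begin{equation}\label{eq:normalizer}
1\le(\E[\chi\chi'])^n\le\exp(CnH^2q^2/\gamma)=\exp(o(d)q^2).
\end{equation}

Let $\widetilde\Pb$ be the law of the sample with density $\prod_i(\chi_i\chi_i'/\E[\chi\chi'])$. Each factor is at most $4$, so $\psi\psi'$ is uniformly subexponential under $\widetilde\Pb$. Bernstein's inequality shows that $\Upsilon=|\En\psi\psi'-\widetilde\E\psi\psi'|$ satisfies
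\begin{equation}\label{eq:bern}
\widetilde\Pb(\Upsilon>t)\le2\exp(-cnt^2),\qquad0\le t\le1 .
\end{equation}
The functions $\chi\psi$ and $\psi_0$ are odd in $G$. Their Hermite expansions and \eqref{eq:psi0} give
\[
\E[\chi\psi\chi'\psi']=\E[\psi_0\psi_0']+O(|q|\sqrt H)=b\arcsin q-b^2q+O(|q|\sqrt H).
\]
Let $Q=\En[\psi\psi']/(\En\psi^2\,\En\psi'^2)^{1/2}$. On $\cA_1\cap\cA_1'$ we obtain
\begin{equation}\label{eq:Q}
|Q|\le Q_0+C|q|\sqrt H+2\Upsilon,\qquad Q_0=\frac{b\arcsin|q|-b^2|q|}{1-b^2}.
\end{equation}
The odd power series for $Q_0$ has nonnegative coefficients that sum to $1$, and its linear coefficient is $b/(1+b)\in(1/3,1/2)$. Also $\arccos|q|\ge\gamma\ge1-|q|$. These facts give
\begin{equation}\label{eq:Q0}
Q_0\le|q|(1-\gamma^2/2),\qquad1-Q_0\ge\gamma/3 .
\end{equation}

Condition on $(V_i,Z_i,G_i,G_i')_{i\le n}$. Project $\sum_i\psi_iX_i/(\sum_i\psi_i^2)^{1/2}$ and its primed version onto $\{e,u,u'\}^\perp$. The results are standard normal vectors in dimension $d-3$ with correlation $Q$. Put $p_1=\Pb(\|\Xi_{d-3}\|^2\le\tau^2d)\ge(c\tau)^{d-3}$.

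Translating a centered ball cannot increase its Gaussian measure. Dilating it by $t\ge1$ multiplies its measure by at most $t^{d-3}$. So the conditional probability of $\cA_2\cap\cA_2'$ is at most
\[
p_1\min\{1,\ p_1(1-Q^2)^{-(d-3)/2}\}.
\]
The dilation bound also gives $p\ge\Pb(\|\Xi_{d-3}\|^2\le\tau^2(d-1))\,\Pb(|\Xi_1|\le\tau)\ge c\tau p_1$, so $p_1^2\le C\nu p^2$. In view of \eqref{eq:normalizer}, inequality \eqref{eq:pair} follows from
\begin{equation}\label{eq:goal}
\widetilde\E\Big[\mathbf 1_{\cA_1\cap\cA_1'}\min\Big\{\frac{C\gamma}{\tau},\ \frac{\gamma}{\sqrt{1-Q^2}}\Big\}^{d-3}\Big]\le C\exp(-cdq^2).
\end{equation}

If $C\gamma/\tau\le1/2$, then \eqref{eq:goal} is immediate. Otherwise $\sqrt H=o(\gamma)$. Fix a small constant $c_3$. By \eqref{eq:bern}, the event $\Upsilon>c_3\gamma$ contributes at most
\[
2\big(C\gamma\exp(-c\nu\gamma^2)/\tau\big)^{d-3}\le2\big(C/(\tau\sqrt\nu)\big)^{d-3}\le\exp(-d).
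\]
On the event $\Upsilon\le c_3\gamma$ we use \eqref{eq:Q} and \eqref{eq:Q0}. If $\gamma\le1/12$, then $1-Q^2\ge\gamma/4$, so $\gamma^2/(1-Q^2)\le1/3$, which suffices. If $\gamma>1/12$, then $|Q|\le(1-c)|q|+2\Upsilon$. This gives $1-Q^2\ge\gamma^2+cq^2-C\Upsilon^2$, and hence, for $c_3$ small,
\[
\gamma^2/(1-Q^2)\le\exp(-cq^2+C\Upsilon^2).
\]
Finally, $\widetilde\E[\exp(Cd\Upsilon^2)\mathbf 1\{\Upsilon\le1\}]\le C$, by \eqref{eq:bern} and $n/d\to\infty$. This proves \eqref{eq:goal}, and with it \eqref{eq:pair}.

\emph{Step 5: From small probability to high probability.} By Cauchy--Schwarz,
\[
\Pb(\mathcal N>0)\ge(\E\mathcal N)^2/\E\mathcal N^2\ge c/n .
\]
The bound $\Sigma_n\succeq(1-c_*)I_d$ fails with probability at most $\exp(-cn)$. So \eqref{eq:Gamma} holds with probability at least $c/n$.

Regard $\Gamma$ as a function of the standard Gaussian matrix with rows $(X_i,\varepsilon_i)$. The convex set on which this matrix has operator norm at most $2\sqrt n$ has probability at least $1-\exp(-cn)$. The gradient of the summand in \eqref{eq:f} with respect to $(V,g)$ is $O(|V|+|g|)$. Hence, on that set, each $f(\vartheta)$ with $\|\vartheta\|\le1$ is $C/\sqrt n$-Lipschitz in the Frobenius norm. The same is true of $\Gamma$.

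Extend $\Gamma$ from that set to a function $\bar\Gamma$ on the whole space with the same Lipschitz constant. Gaussian concentration gives
\[
\Pb\big(|\bar\Gamma-\E\bar\Gamma|\ge c_*\ell^2/2\big)\le2\exp(-cn\ell^4)\le2\exp(-cm^{7/2}d/\nu^3).
\]
The right side is $o(1/n)$, because $d\ge\nu^4$. Since $\bar\Gamma\ge c_*\ell^2$ with probability at least $c/n$, we must have $\E\bar\Gamma>c_*\ell^2/2$. A second application of the same inequality gives $\Pb(\Gamma\le0)\le\exp(-d/\nu^3)$ for large $\nu$.

When $\Gamma>0$, Lemma~\ref{lmm:init}(ii) applies to the ball with center $w\beta u$ and radius $w\ell$, for some unit vector $u\perp e$. Every point in this ball has $r\ge\eta/2$ and $|\rho|\le2\ell\le\log\nu/\nu$. Its squared distance to $\pm\theta^*$ is at least $\eta^2+r(r-2\eta|\rho|)\ge\eta^2$. This proves (b). \qed

\section{Discussion}\label{sec:disc}

At a fixed sample size, reducing the noise makes estimation easier, yet it eventually creates spurious local maxima of the likelihood. Theorem~\ref{thm:threshold} locates this transition to first order. In terms of sample size, it occurs at $n\sim\cI^{-1}d\,\eta^2\log\eta$. Theorem~\ref{thm:cone}(a) shows that the traps obstruct only initial guesses that are very small or nearly orthogonal to $\theta^*$.

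Several questions remain. We proved the negative half of Theorem~\ref{thm:threshold} only for $d\ge\nu^4$. This includes the proportional regime, but not fixed $d$. The trapping sets may have very small volume, so the theorem does not say that a random start fails above the threshold. Finally, Theorem~\ref{thm:threshold}(a) concerns limits. Our iteration bound for a random start requires the stronger sample size condition of Theorem~\ref{thm:cone}(c), whose logarithmic factors we have not optimized.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lmm:init}]
Put $\Delta=M_n(\theta)-\theta=\Sigma_n^{-1}\nabla L_n(\theta)$. Convexity of $\log\cosh$ gives
\begin{equation}\label{eq:ascent}
L_n(\theta+t\Delta)\ge L_n(\theta)+(t-t^2/2)\Delta^\top\Sigma_n\Delta,\qquad0\le t\le1 .
\end{equation}

(i) We use the theorem of Absil, Mahony and Andrews \cite{AMA}. It states that a bounded sequence converges if some real analytic function $L$ satisfies
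\[
L(\theta^{t+1})-L(\theta^t)\ge c'\|\nabla L(\theta^t)\|\,\|\theta^{t+1}-\theta^t\|
\]
for a fixed $c'>0$, with strict increase whenever $\theta^{t+1}\ne\theta^t$. The map $M_n$ is bounded, and \eqref{eq:ascent} verifies the other conditions for $L=L_n$. So every trajectory converges, necessarily to a fixed point.

Next we use \cite[Theorem 2]{Lee}. For a $C^1$ map with everywhere invertible derivative, it states that only a null set of points converge to fixed points whose derivative has spectral radius above $1$. The derivative $\Sigma_n^{-1}J_n$ is invertible because $J_n\succ0$. Its spectral radius is at most $1$ exactly when $J_n\preceq\Sigma_n$.

(ii) Consider the interior points of the ball at which $L_n$ exceeds its maximum on the boundary. They form a nonempty open set. By \eqref{eq:ascent}, the segment from such a point to its image cannot meet the boundary, and $L_n$ does not decrease. So the set is invariant under $M_n$.
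\end{proof}

In the remaining lemmas, $s$ is below a small universal constant and $\Lambda_s=\log(1/s)$. We write $\Pb_n$ for the empirical measure.

\begin{lemma}\label{lmm:event}
There is an event $\Omega_\delta$ of probability at least $1-\delta$ on which the following hold.
\begin{enumerate}[(i)]
\item $\|\Sigma_n-I_d\|\le Cs$ and $\|M_n(\theta^*)-\theta^*\|\le Cs$. The empirical distribution functions of $|Z|$ and $|\varepsilon|$ are uniformly within $Cs$ of the true ones.
\item $\En[\xi^2\mathbf 1\{\xi^2>8\Lambda_s\}]\le Cs^2$ for $\xi=V$ and for $\xi=\varepsilon$.
\item For all $p\in[s^2,1]$, all index sets $S$ with $|S|\le pn$, and all unit vectors $v$,
\begin{equation}\label{eq:subset}
\frac1n\sum_{i\in S}\big(\ip v{X_i}^2+|\ip v{T_i}|\big)\le Cp\log(3/p).
\end{equation}
\item For all $p\in[s^2\Lambda_s^2,1]$, and every intersection $\mathcal H$ of at most three half-spaces with $\Pb(T\in\mathcal H)\le p$,
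\begin{equation}\label{eq:vc}
|\Pb_n(T\in\mathcal H)-\Pb(T\in\mathcal H)|\le Cs\sqrt{p\log(3/p)} .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We allot a fixed fraction of $\delta$ to each claim.

(i) The covariance bound is standard, and the last claim is the Dvoretzky--Kiefer--Wolfowitz inequality. With $a=\eta Z$, we have
\[
M_n(\theta^*)-\theta^*=\Sigma_n^{-1}\En[(W\tanh(Wa)-a)X],
\]
and the summands are centered. We claim that $|W\tanh(Wa)-a|\le|\varepsilon|+1$. By symmetry take $a\ge0$. The difference lies between $-a$ and $|W|-a\le|\varepsilon|$. If $a>|\varepsilon|+1$, it is also at least $-|\varepsilon|-2|W|\exp(-2|W|)$. This proves the claim. Bernstein's inequality and a $1/2$-net of the sphere now give the bound $Cs$.

(ii) We have $\E\exp(\xi^2\mathbf 1\{\xi^2>8\Lambda_s\}/4)\le1+Cs^2$. Apply Chernoff's bound.

(iii) For $|S|=j$, the matrix with rows $(X_i,\varepsilon_i)$, $i\in S$, has norm at most $\sqrt j+\sqrt{d+1}+t$, except with probability $\exp(-t^2/2)$. By a union bound over $j$ and $S$, its squared norm is always at most $C\{j\log(3n/j)+ns^2\}$. Both $V$ and $\ip vX$ are unit linear forms in $(X,\varepsilon)$, so \eqref{eq:subset} follows.

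(iv) We use the relative approximation theorem of Li, Long and Srinivasan \cite{LLS}, in the form given in \cite{HS}. Consider a class of sets with VC dimension $v$, and let $p,\delta_1\in(0,1/2)$ and $t\in(0,1)$. If
\[
nt^2p\ge C\{v\log(1/p)+\log(1/\delta_1)\},
\]
then, with probability at least $1-\delta_1$, every set $\mathcal H$ in the class satisfies $|\Pb_n(\mathcal H)-\Pb(\mathcal H)|\le t\max\{p,\Pb(\mathcal H)\}$.

Our class has VC dimension $O(d)$. Apply the theorem with $p=3^{-j}$, $\delta_1=c\delta3^{-j}$ and $t=Cs\sqrt{j3^j}$, for all $j\ge1$ with $3^{-j}\ge s^2\Lambda_s^2/3$. These values of $t$ are below $1$ when $s$ is small. A union bound over $j$ proves \eqref{eq:vc}.
\end{proof}

The projections of $T$ onto unit vectors are uniformly subexponential. If $|\rho|\le1/2$, the joint density of $V$ and $G=\ip uX$ is at most $C\exp\{-c(V^2+G^2)\}$. In that case,
\begin{equation}\label{eq:slab}
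\Pb(|\ip uT|\le t)\le Ct\log(3/t),\qquad0<t\le1 .
\end{equation}

\begin{lemma}\label{lmm:dev}
On $\Omega_\delta$, the following hold for all $\theta$.
\begin{enumerate}[(i)]
\item $\|M_n(\theta)-M(\theta)\|\le Csw\min\{1,\max\{k,\sqrt s\}\}$.
\item $J_n(\theta)\succeq J(\theta)-Csw^2I_d$.
\item If $sw\le1/2$, $\max_iV_i^2\le C\log(n/\delta)$, $0<r\le2w$ and $|\rho|\le c_0$, then
\[
\|J_n(\theta)-J(\theta)\|\le CBsw\log^4(n/\delta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a unit vector $v$. Let $\Lambda'=C\Lambda_s$, with $C$ large enough that $\Pb(|\ip{v'}T|>\Lambda'-1)\le s^4$ for every unit vector $v'$.

(i) Put $\mu=\min\{1,\max\{k,\sqrt s\}\}$, $\xi_1=\tanh(k\ip uT)/\mu$ and $\xi_2=\ip vT$. Then
\[
|\xi_1|\le\min\{1+|\ip uT|,\ s^{-1/2}\}.
\]
By Lemmas~\ref{lmm:pop}(ii) and \ref{lmm:event}(i), it suffices to show that $|(\En-\E)\xi_1\xi_2|\le Cs$.

Clip both variables to $[-\Lambda',\Lambda']$. The product of the clipped variables is a signed sum of the four integrals
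\[
\int_0^{\Lambda'}\!\!\int_0^{\Lambda'}\mathbf 1\{\pm\xi_1>x,\ \pm\xi_2>y\}\,dx\,dy .
\]
Each event is an intersection of two half-spaces in $T$, and has probability at most $C\exp(-c(x+y))$. By \eqref{eq:vc}, its empirical deviation is at most $Cs\{\exp(-c(x+y))+\sqrt s\}$. The integral of this bound is $O(s)$.

Clipping changes the population mean by $O(s)$. By \eqref{eq:vc}, it affects a set $S$ of at most $ns^{3/2}$ observations. By \eqref{eq:subset}, those in $S$ with $V_i^2\le8\Lambda_s$ contribute at most $Cs^{3/2}\Lambda_s^2$ to $\En|\xi_1\xi_2|$. By Cauchy--Schwarz, Lemma~\ref{lmm:event}(ii) and \eqref{eq:subset}, the others contribute at most $Cs^{-1/2}\cdot s\cdot(s^{3/2}\Lambda_s)^{1/2}$. Both contributions are $O(s)$.

(ii) Write
\begin{equation}\label{eq:layer}
\ip vT^2\sech^2(k\ip uT)=\int_0^\infty\!\!\int_0^1\mathbf 1\{\sech^2(k\ip uT)>x,\ \ip vT^2>y\}\,dx\,dy .
\end{equation}
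Each event is a disjoint union of two intersections of at most three half-spaces. Its probability is at most $C\exp(-c\sqrt y)$. By \eqref{eq:vc}, the range $y\le\Lambda'^2$ has empirical deviation $O(s)$. The remaining range is nonnegative and has population mean $O(s^2)$.

(iii) Put $\Lambda_n=\log(n/\delta)$ and $\bar k=\max\{1,k\}$. Then $\bar k\le2w^2\le s^{-2}\le n$. We split \eqref{eq:layer} into three ranges.

For $x\ge n^{-2}$ and $y\le\Lambda'^2$, the events have probability at most $C\Lambda_n^2/\bar k$, by \eqref{eq:slab}. By \eqref{eq:vc}, this range has deviation at most $Cs\Lambda_n^4\bar k^{-1/2}$. The range $x<n^{-2}$, $y\le\Lambda'^2$ contributes at most $\Lambda'^2/n^2$. The range $y>\Lambda'^2$ involves at most $Cns^2\Lambda_s^2$ observations, by \eqref{eq:vc}. By \eqref{eq:subset} and the bound on $\max_iV_i^2$, it contributes at most $Cs^2\Lambda_n^4$.

Altogether, $\|J_n(\theta)-J(\theta)\|\le Cw^2s\Lambda_n^4\bar k^{-1/2}$. Now use $B\ge cw^2/\bar k$ and $\bar k\le2w^2$.
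\end{proof}

\begin{lemma}\label{lmm:local}
There are universal constants $\eta_1,c$ such that, on $\Omega_\delta$, if $\eta\ge\eta_1$ and $\|\Delta\|\le c\eta$, then
\[
\|M_n(\theta^*+\Delta)-\theta^*\|\le\tfrac12\|\Delta\|+Cs .
\]
\end{lemma}

\begin{proof}
Put $a=\eta Z$, $x=\ip\Delta X$ and $y=W\{\tanh(W(a+x))-\tanh(Wa)\}$. By Lemma~\ref{lmm:event}(i) and Cauchy--Schwarz, the left side is at most $2(\En y^2)^{1/2}+Cs$.

We always have $|y|\le\min\{2|W|,W^2|x|\}$. If $|x|\le|a|/2$, then also
\[
|y|\le|x|W^2\sech^2(Wa/2)\le4|x|/a^2 .
\]
Consider separately the case $|a|\le1$, the case $|a|>1$ with $|x|\le|a|/2$, and the remaining case. In each,
\begin{equation}\label{eq:ybound}
|y|\le C\min\{(1+\varepsilon^2)|x|,\ |x|+|\varepsilon|+1\}.
\end{equation}

Fix a small $p_0>0$, and let $S=\{i:|Z_i|\le p_0\text{ or }|x_i|>p_0\eta/2\}$. By Lemma~\ref{lmm:event}(i) and Markov's inequality, $|S|\le3p_0n$ when $s$ and $\|\Delta\|/\eta$ are small in terms of $p_0$. The observations outside $S$ contribute at most $C(p_0\eta)^{-4}\|\Delta\|^2$ to $\En y^2$.

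For observations in $S$ with $\varepsilon_i^2>8\Lambda_s$, use the second bound in \eqref{eq:ybound}. By Lemma~\ref{lmm:event}(ii) and \eqref{eq:subset}, they contribute at most $Cp_0\log(1/p_0)\|\Delta\|^2+Cs^2$.

For the other observations in $S$, use the first bound in \eqref{eq:ybound}. The number of $i\in S$ with $(1+\varepsilon_i^2)^2>t$ is at most $np(t)$, where $p(t)=\min\{3p_0,\ C\exp(-c\sqrt t)+Cs\}$. By \eqref{eq:subset}, these observations contribute at most
\[
C\|\Delta\|^2\int_0^{(1+8\Lambda_s)^2}p(t)\log(3/p(t))\,dt .
\]
The integral tends to zero as $p_0,s\to0$. Choose $p_0$ small, then $s$ and $c$ small and $\eta_1$ large. This gives $\En y^2\le\|\Delta\|^2/16+Cs^2$, as required.
\end{proof}

\end{document}
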